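# A continuation method that solves planted Gaussian quadratic assignment problems at small constant noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Lagrangian smoothing algorithm for the quadratic assignment problem. Each stage evaluates the exact gradient once and solves one convex problem over the doubly stochastic matrices, with a barrier term whose weight tends to zero. The data are two Gaussian Wigner matrices correlated through a hidden permutation. Suppose that the correlation exceeds an absolute constant $\rho_0<1$. We prove that the algorithm, started at the barycenter with a suitable schedule, returns the global optimum with probability tending to one. It is deterministic, uses no seeds, and needs only $O(\log^* n)$ stages.

*Keywords:* Quadratic assignment problem; Continuation; Lagrangian smoothing; Graph matching; Exact recovery

## 1. Introduction

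Let $\Pi_n$ be the set of permutation matrices of order $n$, and let $P_n$ be its convex hull. For symmetric $A$ and $B$, we write the quadratic assignment problem (QAP) as

$$\min\ f(X)=-\operatorname{trace}(AXBX^T)\quad\text{s.t.}\quad X\in\Pi_n. \tag{1.1}$$

Continuation methods [8,14,18,19] add a convex term to the objective and reduce its weight while the iterate moves from the center of $P_n$ to a vertex. Xia's Lagrangian smoothing algorithm [18] uses the term $\mu\operatorname{trace}(XX^T)$, and it solved several large test problems exactly. Its analysis gives finite termination at a KKT point and optimality tests that can be applied after a run. It does not identify instances on which an optimum will be reached.

The standard model for this question is the following. Let $A$ and $Z$ be independent symmetric matrices whose entries on and above the diagonal are independent centered Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it. For an unknown $X^\natural\in\Pi_n$, let

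$$X^\natural BX^{\natural T}=\rho A+\sigma Z,\qquad \sigma=\sqrt{1-\rho^2}. \tag{1.2}$$

The published guarantees that we know for continuous optimization in this model need vanishing noise or an informative start. The convex relaxation over $P_n$ recovers almost all of $X^\natural$ when $\sigma=o(n^{-1/2}/\log^4n)$ [13]. A regularized relaxation without sign constraints succeeds for $\sigma\le c/\log n$ [6]. The projected power method tolerates constant noise, given an initial permutation that is correct on a large fraction of the indices [1]. For Bernoulli graphs, the nonconvex relaxation is known to have the right global minimizer [10], but this gives no way to find it.

Constant noise has been reached by algorithms that build and compare vertex signatures, both for random graphs [3,11,12] and, at every fixed positive correlation, for Gaussian matrices [4]. These algorithms are designed around the random model and do not follow the gradient of $f$.

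In this article we show that continuation on $f$ itself reaches constant noise. We replace the Frank–Wolfe loop of [18] by one partially linearized step with a small barrier, and we decrease $\mu$ rapidly. **If $\sigma$ is below an absolute constant, this algorithm returns $X^\natural$, the unique optimum of (1.1), with probability $1-o(1)$ after $O(\log^*n)$ stages** (Theorem 3.2). Here $\log^*$ is the iterated logarithm. The algorithm sees the data only through the exact gradient $-2AXB$.

The difficulty is that the iterate $X$ depends on $A$ and $B$. The signal occupies only $n$ of the $n^2$ entries of $AXB$, so a Frobenius norm bound on this dependence loses a factor $\sqrt n$. We control every entry instead, by bounding mixed derivatives with respect to the data. Chen and Lam [2] used derivative bounds of this form for a fixed number of message passing steps with coordinatewise nonlinearities. Here they must pass through the implicit multipliers of the assignment constraints, hold for an unbounded number of stages, and depend only logarithmically on the current $\mu$ at the level of those multipliers. The first two stages resemble degree profile matching [5], and repeated amplification of a weak signal is also the principle behind [4,11].

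Section 2 gives the algorithm and the deterministic properties of one stage. Section 3 proves convergence to the optimum. Section 4 discusses the limits of the result.

**Notation.** The all-ones vector is $e$. For a finite array $s$, we write $\langle s\rangle$ for the average of its entries and put $|s|_q=\langle|s|^q\rangle^{1/q}$. Inside $\langle\cdot\rangle$ and $|\cdot|_q$, all operations are entrywise. Rows and columns are $s_{i\cdot}$ and $s_{\cdot j}$, and $\operatorname{diag}s$ is the vector of diagonal entries. A matrix with entries $u_i+v_j$ is called *additive*. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The letter $C$ denotes absolute constants, and "w.h.p." means with probability $1-o(1)$.

## 2. Lagrangian smoothing algorithm with a barrier

We use the barrier

$$\Psi(X)=\frac2n\sum_{i,j}\Big(X_{ij}-\frac1n\Big)\ln(nX_{ij}).$$

It is convex and nonnegative, and it vanishes at the barycenter. Up to a constant, it is the sum of an entropy term, as in [8], and a logarithmic term, as in [14]. Linearizing $f$ at the current point $\bar X$ gives the subproblem

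$$\min\ -2\operatorname{trace}(A\bar XBX^T)+\mu\operatorname{trace}(XX^T)+\nu\Psi(X)\quad\text{s.t.}\quad X\in P_n. \tag{2.1}$$

For $\nu=0$, this is the Frobenius-regularized assignment step described in [16]. Its fixed points are the KKT points of the continuation subproblem of [18].

**Definition 2.1.** Put $\ell_t=\ln(1/\mu_t)$. A schedule $\mu_1,\dots,\mu_T$ is *admissible* if

$$\ell_t^2\le\ell_{t+1}\le\exp\sqrt{\ell_t}\quad(1\le t<T),\qquad(\ln\ln n)^2\le\ell_T\le\ln(n/4). \tag{2.2}$$

Throughout, $\mu_1$ is a sufficiently small constant and $n$ is large. One admissible choice is

$$\ell_{t+1}=\min\{\exp\sqrt{\ell_t},\ \ln(n/4)\}, \tag{2.3}$$

stopped as soon as $\ell_T\ge(\ln\ln n)^2$. Two applications of $\ell\mapsto\exp\sqrt\ell$ give more than $\exp\ell$, so this choice has $T=O(\log^*n)$.

**Algorithm 2.1.**

*Step 1:* Set $X_0=ee^T/n$. Choose an admissible schedule. Put $\nu_1=\mu_1$ and $\nu_t=\mu_{t-1}$ for $t\ge2$.

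*Step 2:* For $t=1,\dots,T$, let $X_t$ solve (2.1) with $(\bar X,\mu,\nu)=(X_{t-1},\mu_t,\nu_t)$.

*Step 3:* Return a permutation matrix that solves the linear assignment problem obtained from (2.1) with $(\bar X,\mu,\nu)=(X_T,0,0)$.

For the rest of this section, fix one stage of Step 2 and drop its index. We have $0<\mu\le\nu\le1$ and $\ln(1/\mu)\le1/\nu$, so

$$q:=2+2\ln(1/\mu)\le4/\nu. \tag{2.4}$$

Put $x=nX$ and $y=nA\bar XB$. Every row and column of $x$ has average one, and the objective of (2.1) is

$$2\langle-xy+\mu x^2/2+\nu(x-1)\ln x\rangle.$$

The minimizer is unique and positive. For suitable multipliers $u,v$, it satisfies

$$g(x_{ij})=z_{ij}:=y_{ij}-u_i-v_j,\qquad g(\theta)=\mu\theta+\nu\Big(\ln\theta+1-\frac1\theta\Big). \tag{2.5}$$

With the normalization $\langle v\rangle=0$, the implicit function theorem shows that $x,u,v$ are smooth functions of $y$. By strong convexity, $y\mapsto x$ is $(1/\mu)$-Lipschitz in the Frobenius norm. Adding an additive matrix to $y$ does not change $x$.

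The function $g:(0,\infty)\to\mathbb R$ is a concave increasing bijection. Let $\varphi=g^{-1}$.

**Lemma 2.1.** *If $\theta=\varphi(\zeta)$, then for all $k\ge1$,*

$$\theta\le\frac{1+|\zeta|}\mu,\qquad\frac{\nu}{3(2+|\zeta|)^2}\le\varphi'(\zeta)\le\frac\theta\nu,\qquad|\varphi^{(k)}(\zeta)|\le k!\Big(\frac{20}\nu\Big)^k\theta.$$

**Proof.** If $\theta\ge1$, then $\zeta\ge\mu\theta$. If $\theta<1$, then $\nu/\theta\le2+|\zeta|$. Together with $1/\varphi'(\zeta)=g'(\theta)=\mu+\nu/\theta+\nu/\theta^2$, these facts give the first two assertions.

On the complex disc $|w-\theta|\le\theta/10$ we have $|g'(w)-g'(\theta)|\le g'(\theta)/2$. Also $\theta g'(\theta)\ge\nu$. Hence, for $|\zeta'-\zeta|\le\nu/20$, the map $w\mapsto w-(g(w)-\zeta')/g'(\theta)$ is a contraction of this disc into itself. So $\varphi$ extends analytically to these $\zeta'$, with $|\varphi(\zeta')-\theta|\le\theta/10$. Cauchy's estimate gives the last assertion. □

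The next lemma says that an average weighted by $x$ costs only a moment of order $\ln(1/\mu)$.

**Lemma 2.2.** *Let $w\ge0$ be an array with $\langle w\rangle=1$. For every array $s$ of the same shape,*

$$\langle ws-\mu w^2\rangle\le3|s|_q+\mu|s|_q^2. \tag{2.6}$$

*If $w$ is a row or column of $x$, and $z'$ is the corresponding part of $z$, then*

$$\langle w|s|\rangle\le3(1+|z'|_2)\,|s|_q. \tag{2.7}$$

**Proof.** Let $m=|s|_q$. Entrywise, $ws-\mu w^2\le3mw+(|s|-3m)_+^2/(4\mu)$. Moreover, $\langle(|s|-3m)_+^2\rangle\le3^{2-q}m^2\le\mu^2m^2$. This gives (2.6).

Hölder's inequality and interpolation between $|w|_1=1$ and $|w|_2$ give $\langle w|s|\rangle\le|w|_2^{2/q}m$. Now use $|w|_2\le(1+|z'|_2)/\mu$ and $\mu^{-2/q}\le3$. □

**Lemma 2.3.** *Let $s_{ij}=1+|y_{ij}|+|y_{i\cdot}|_1+|y_{\cdot j}|_1$. Then*

$$|z_{ij}|\le3s_{ij}+4\big(|s_{i\cdot}|_q^2+|s_{\cdot j}|_q^2+|s|_q^2\big), \tag{2.8}$$

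$$g(\operatorname{trace}X)\ge\langle\operatorname{diag}y\rangle-\langle xy-\mu x^2\rangle. \tag{2.9}$$

**Proof.** Average (2.5) over a row or a column. Since $g$ is concave and $g(1)\le1$,

$$u_i+\langle v\rangle\ge\langle y_{i\cdot}\rangle-1,\qquad v_j+\langle u\rangle\ge\langle y_{\cdot j}\rangle-1. \tag{2.10}$$

A positive array $w$ of average one satisfies $\langle wg(w)\rangle=\mu\langle w^2\rangle+\nu\langle w\ln w\rangle\ge\mu\langle w^2\rangle$. Multiply (2.5) by $x_{ij}$ and average. Using (2.6), (2.10) and $s\ge1$, we get

$$\langle u\rangle+\langle v\rangle\le\langle xy-\mu x^2\rangle\le4|s|_q^2, \tag{2.11}$$

$$u_i\le\langle x_{i\cdot}(y_{i\cdot}-v)-\mu x_{i\cdot}^2\rangle\le\langle u\rangle+4|s_{i\cdot}|_q^2.$$

Likewise $v_j\le\langle v\rangle+4|s_{\cdot j}|_q^2$. These inequalities bound $u_i+v_j$ from above, while (2.10) and (2.11) give $u_i+v_j\ge-4|s|_q^2-2s_{ij}$. This proves (2.8).

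Finally, $\operatorname{trace}X=\langle\operatorname{diag}x\rangle$. By concavity, $g(\operatorname{trace}X)\ge\langle\operatorname{diag}y\rangle-\langle u\rangle-\langle v\rangle$, and (2.9) follows from (2.11). □

Derivatives of the multipliers solve a weighted Laplace equation. We estimate its solutions by testing against signed powers, as in the Stroock–Varopoulos inequality.

**Lemma 2.4.** *Let $\omega$ be a positive $n\times n$ array. Suppose that $0$ is a median of $\alpha$, and that for all $i,j$,*

$$\frac1n\sum_{l}\omega_{il}(\alpha_i+\beta_l)=a_i,\qquad\frac1n\sum_k\omega_{kj}(\alpha_k+\beta_j)=b_j. \tag{2.12}$$

*Then for $r\ge2$,*

$$\Gamma:=\max\{|\alpha|_{r-1/2},|\beta|_{r-1/2}\}\le16r\,|1/\omega|_{2r}\,(|a|_{2r}+|b|_{2r}).$$

**Proof.** Write $\theta^{[k]}=\operatorname{sign}(\theta)|\theta|^k$ and $W_{ij}=\alpha_i^{[r/2]}+\beta_j^{[r/2]}$. Since $W_{ij}=\frac r2\int_{-\beta_j}^{\alpha_i}|\theta|^{r/2-1}d\theta$, the Cauchy–Schwarz inequality gives

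$$W_{ij}^2\le r(\alpha_i+\beta_j)\big(\alpha_i^{[r-1]}+\beta_j^{[r-1]}\big).$$

By (2.12) and Hölder's inequality,

$$\langle\omega W^2\rangle\le r\big(\langle a\alpha^{[r-1]}\rangle+\langle b\beta^{[r-1]}\rangle\big)\le r(|a|_{2r}+|b|_{2r})\Gamma^{r-1}.$$

With $m=2-1/r$, Hölder's inequality also gives $|W|_m^2\le|1/\omega|_{2r}\langle\omega W^2\rangle$.

It remains to show that $\Gamma^r\le16|W|_m^2$. Let $c=\langle\beta^{[r/2]}\rangle$. Jensen's inequality gives $|\alpha^{[r/2]}+c|_m\le|W|_m$. At least half of the $\alpha_i$ vanish or have the sign of $c$, so $|c|\le2|W|_m$. Thus $|\alpha^{[r/2]}|_m\le3|W|_m$ and $|\beta^{[r/2]}|_m\le4|W|_m$. Since $mr/2=r-1/2$, the claim follows. □

We can now say when one stage amplifies a signal on the diagonal. For a matrix $\varepsilon$, define

$$R_\mu(\varepsilon)=\max_{w\in nP_n}\langle w\varepsilon-\mu w^2\rangle-\langle\operatorname{diag}\varepsilon\rangle.$$

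Adding an additive matrix to $\varepsilon$ does not change $R_\mu$. By (2.6),

$$R_\mu(\varepsilon)\le|\operatorname{diag}\varepsilon|_1+3|\varepsilon|_q+\mu|\varepsilon|_q^2. \tag{2.13}$$

**Lemma 2.5.** *Suppose that $y=\rho\tau I+\varepsilon$, where $\rho\ge1/2$, $\tau>25$ and $R_\mu(\varepsilon)\le\tau/20$. Then $\operatorname{trace}X>2/\mu$.*

**Proof.** Put $\tau'=\operatorname{trace}X$. Inequality (2.9) gives

$$g(\tau')\ge\rho\tau(1-\tau'/n)-R_\mu(\varepsilon).$$

Suppose that $\tau'\le2/\mu$. Then $\tau'\le n/2$ by (2.2), so the right side is at least $\tau/5>5$. But $g(2/\mu)\le2+\nu(2+\ln(1/\mu))\le5$, a contradiction. □

## 3. Convergence analysis

The iterates commute with relabeling, so we assume $X^\natural=I$. Put

$$x_t=nX_t,\qquad y_{t+1}=Ax_tB,\qquad\tau_t=\operatorname{trace}X_t,\qquad\varepsilon_t=y_{t+1}-\rho\tau_tI.$$

The data are a linear function of a standard Gaussian vector $\xi$ with two coordinates for each unordered pair $\{i,k\}$, including $i=k$. An *edge derivative* is a derivative along a unit vector in the coordinate plane of one pair. For a list $H$ of edge derivatives, $\partial_H$ denotes their composition and $|H|$ their number. Repetitions and the empty list are allowed.

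Row $i$ of $A$ has the form $A_{ik}=\kappa_k\gamma_k/\sqrt n$. Here $\gamma$ is a standard Gaussian vector, $\kappa_i=\sqrt2$, and $\kappa_k=1$ otherwise. Each $\partial_k=\partial/\partial\gamma_k$ is an edge derivative. After a rotation of the coordinate planes, the same holds for a row of $B$.

We use Meyer's inequality with its known dependence on the exponent [9,15]. Let $N=-\Delta+\gamma\cdot\nabla$. In any dimension, and for $1<r<\infty$, the Gaussian $L^r$ norms of $|\nabla\psi|$ and $N^{1/2}\psi$ are within a factor $C\max\{r,r/(r-1)\}$ of each other.

**Lemma 3.1.** *Let $F_1,\dots,F_n$ be smooth functions of $\xi$, and let $\partial F$ be the array $(\partial_{k'}F_k)_{k,k'}$. Put*

$$W=\sum_kA_{ik}F_k-\frac1{\sqrt n}\sum_k\kappa_k\partial_kF_k,\qquad V=|F|_2+\sqrt n\,|\partial F|_2.$$

*Then for $p\ge2$,*

$$\|W\|_p\le1+Cp^2\|V\|_p. \tag{3.1}$$

*The same holds for a row of $B$.*

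**Proof.** We may assume $\|V\|_p<\infty$. Freeze all coordinates other than $\gamma$. Then $W=\nabla^*U$, where $U_k=\kappa_kF_k/\sqrt n$ and $\nabla^*$ is the Gaussian adjoint of $\nabla$. In this proof, vectors carry the Euclidean norm and matrices the Frobenius norm.

Meyer's inequality bounds $\nabla N^{-1/2}=(N+1)^{-1/2}\nabla$ on $L^{p/(p-1)}$. By duality,

$$\|\nabla^*U\|_p\le Cp\,\|(N+1)^{1/2}U\|_p.$$

The operator

$$(N+1)^{1/2}-N^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty\exp(-\theta N)\,(1-\exp(-\theta))\,\theta^{-3/2}d\theta$$

is an average of contractions. Finally, apply Meyer's inequality to $\gamma'\cdot U$ and average the $p$th powers over an independent standard Gaussian vector $\gamma'$. This gives $\|N^{1/2}U\|_p\le Cp\|\nabla U\|_p$.

Let $\mathbb E_i$ denote integration over the coordinates of all pairs containing $i$. We have shown that

$$\mathbb E_i|W|^p\le(Cp^2)^p\,\mathbb E_iV^p, \tag{3.2}$$

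which implies (3.1). □

The spare term $1$ in (3.1) will be used in Lemma 3.5.

**Definition 3.1.** Fix $0<\nu\le1$. A random variable $F$ has *exponent* $E\ge1$ if $\|F\|_p\le(p/\nu)^E$ for all $p\ge2$. An array of smooth functions of $\xi$ is *$(h,E,\nu)$-regular* if $n^{|H|/2}\partial_HF$ has exponent $E$ for every entry $F$ and every $|H|\le h$.

The following rules come from the inequalities of Hölder and Minkowski.

- A sum of boundedly many variables of exponent $E$ has exponent $CE$.
- A product of $k$ variables of exponent $E$ has exponent $k^2E$.
- If the entries of $s$ have exponent $E$ and $1\le r\le C/\nu$, then $|s|_r$ has exponent $CE$. Indeed, $\||s|_r\|_p\le\max_a\|s_a\|_{\max\{p,r\}}$.

By (2.4), the last rule applies with $r=q$.

**Lemma 3.2.** *If the matrix $F$ is $(h+1,E,\nu)$-regular, then $AF$ and $FB$ are $(h,E+C(h+1),\nu)$-regular.*

**Proof.** Since $A$ is linear in $\xi$,

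$$\partial_H(AF)_{il}=\sum_kA_{ik}\partial_HF_{kl}+\sum_{d\in H}\sum_k(\partial_dA_{ik})\,\partial_{H\setminus d}F_{kl}.$$

Multiply by $n^{|H|/2}$ and apply (3.1) to the first sum. Its correction term is an average of $n$ variables, each at most $\sqrt2$ times a variable of exponent $E$. In the second sum, each $d$ contributes at most one $k$, and $|\partial_dA_{ik}|\le\sqrt{2/n}$. The total $L^p$ norm is at most $C(p^2+h)(p/\nu)^E$. The proof for $FB$ is the same. □

**Lemma 3.3.** *In one stage with parameters $\mu,\nu$, suppose that $y$ is $(h,E,\nu)$-regular. Let $E'=\exp(C(h+1)^2)E$. Then $z$ is $(h,E',\nu)$-regular and $x$ is $(h,E',\mu)$-regular. Moreover, for $|H|\le h$ there are random variables $G^H_{ij}\ge0$ with*

$$n^{|H|/2}|\partial_Hx_{ij}|\le x_{ij}G^H_{ij},\qquad\|G^H_{ij}\|_p\le(p/\nu)^{E'}\quad(p\ge2). \tag{3.3}$$

**Proof.** Exponents in this proof refer to $\nu$. Put $\omega=\varphi'(z)$. By (2.8) and Lemma 2.1, the entries of $z$ and $1/\omega$ have exponent $E_0=CE$.

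Suppose that $z$ is $(k-1,E_{k-1},\nu)$-regular, with $E_{k-1}\ge E_0$, and let $|H|=k\le h$. The chain rule gives

$$\partial_Hx_{ij}=\sum_{\mathcal P}\varphi^{(|\mathcal P|)}(z_{ij})\prod_{J\in\mathcal P}\partial_Jz_{ij}, \tag{3.4}$$

where $\mathcal P$ runs over the at most $k^k$ partitions of $H$. Put $\alpha=n^{k/2}\partial_Hu$ and $\beta=n^{k/2}\partial_Hv$. These occur only in the one-block term. Hence, by Lemma 2.1,

$$n^{k/2}\partial_Hx_{ij}=F_{ij}-\omega_{ij}(\alpha_i+\beta_j),\qquad|F_{ij}|\le x_{ij}G_{ij},$$

where each $G_{ij}$ has exponent $Ck^2E_{k-1}$.

The row and column averages of $\partial_Hx$ vanish. So (2.12) holds with $a_i=\langle F_{i\cdot}\rangle$ and $b_j=\langle F_{\cdot j}\rangle$. By (2.7), these variables have exponent $Ck^2E_{k-1}$.

Shift $\alpha$ and $\beta$ by opposite constants so that $0$ is a median of $\alpha$. The sums $\alpha_i+\beta_j$ do not change. Lemma 2.4 with $r=q+1/2$ shows that $|\alpha|_q$ and $|\beta|_q$ have exponent $Ck^2E_{k-1}$.

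To bound an individual entry, return to (2.12). Jensen's inequality and $\omega\le x/\nu$ give

$$|\alpha_i|\le\langle1/\omega_{i\cdot}\rangle\Big(|a_i|+\nu^{-1}\langle x_{i\cdot}|\beta|\rangle\Big).$$

By (2.7) again, each $\alpha_i$ has exponent $Ck^2E_{k-1}$, and so does each $\beta_j$. Thus $z$ is $(k,E_k,\nu)$-regular with $E_k=Ck^2E_{k-1}$.

By induction, $E_h\le C^{h+1}(h!)^2E$. Substitution into (3.4) gives (3.3). The regularity of $x$ follows from $x_{ij}\le(1+|z_{ij}|)/\mu$ and $\mu\le\nu$. □

The next theorem is the main estimate. It bounds the error in each gradient entry by $\mu_t^{-1/2}$ times a factor that involves only the previous smoothing parameter. The signal $\tau_t$ will be at least $\mu_t^{-1}$.

**Theorem 3.1.** *For every admissible schedule, all $1\le t\le T$, all $i,j$ and all $p\ge2$,*

$$\|(\varepsilon_t)_{ij}\|_p\le\mu_t^{-1/2}\,(p/\nu_t)^{\exp(Ct^3)}. \tag{3.5}$$

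**Proof.** The constant matrix $x_0$ is regular to every order. Start with order $2t+2$ and apply Lemmas 3.2 and 3.3 in turn. Each stage uses two orders and multiplies the exponent by at most $\exp(Ct^2)$. The parameters match because $\nu_{t'+1}=\mu_{t'}$. We conclude that, at stage $t$, the entries of $z$ and of the arrays $G^H$ with $|H|\le2$ have exponent $E=\exp(Ct^3)$ with respect to $\nu=\nu_t$.

Write $x=x_t$ and $\mu=\mu_t$. Since $\mu x_{kl}^2\le x_{kl}(1+|z_{kl}|)$, inequality (2.7) shows that

$$\sqrt\mu\,|x_{k\cdot}G^H_{k\cdot}|_2\quad\text{and}\quad\sqrt\mu\,|x|_2\quad\text{have exponent }CE. \tag{3.6}$$

Fix $i,j$. For $|H|\le1$, put

$$S_k^H=n^{|H|/2}\sum_lB_{jl}\,\partial_Hx_{kl}.$$

Apply (3.1) to row $j$ of $B$. The quantity $V$ is controlled by (3.3) and (3.6). The correction term is at most $\sqrt2\langle x_{k\cdot}s\rangle$, where each $s_l$ is one of the variables $G^{H'}_{kl}$ with $|H'|\le2$, so it is controlled by (2.7). Hence $\sqrt\mu\,S_k^H$ has exponent $CE$.

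Now apply (3.1) to row $i$ of $A$, with $F_k=S_k^\emptyset=(xB)_{kj}$. Here $\sum_kA_{ik}F_k=(y_{t+1})_{ij}$, and

$$\sqrt n\,\partial_{k'}F_k=S_k^{(\partial_{k'})}+D_{kk'},\qquad D_{kk'}=\sqrt n\sum_lx_{kl}\,\partial_{k'}B_{jl}.$$

If $i=j$, then $D_{kk'}=\rho\kappa_{k'}x_{kk'}$. If $i\ne j$, then $D_{kj}=\rho x_{ki}$ and the other columns of $D$ vanish. In both cases,

$$|D|_2\le\sqrt2\,|x|_2,\qquad\frac1n\sum_k\kappa_kD_{kk}=\rho\tau_t\delta_{ij}+\rho(X_t)_{ji}.$$

The last term is at most one. Every other contribution to $(y_{t+1})_{ij}-\rho\tau_t\delta_{ij}$ has $L^p$ norm at most $\mu^{-1/2}(p/\nu)^{CE}$. □

By (2.2), $\ell_t\ge\ell_1^{2^{t-1}}$. So $\exp(Ct^3)\le\ell_t^{1/4}$ for all $t$ when $\mu_1$ is small. For $t\ge2$ we also have $\ln(1/\nu_t)=\ell_{t-1}\le\sqrt{\ell_t}$. Thus (3.5) gives

$$\|(\varepsilon_t)_{ij}\|_p\le\mu_t^{-1/2}\exp(3\ell_t^{3/4})\le\tfrac12\mu_t^{-5/8}\qquad\big(t\ge2,\ \ 2\le p\le4\exp\sqrt{\ell_t}\big). \tag{3.7}$$

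For $2\le t<T$, let $\mathcal G_t$ be the event

$$|\operatorname{diag}\varepsilon_t|_1+|\varepsilon_t|_{2+2\ell_{t+1}}\le\mu_t^{-3/4}.$$

Markov's inequality and (3.7) bound the probability of its complement. On $\mathcal G_t$, (2.13) gives $R_{\mu_{t+1}}(\varepsilon_t)\le4\mu_t^{-3/4}$. For $\rho\ge1/2$, Lemma 2.5 therefore yields

$$\mathbb P(\mathcal G_t^c)\le\mu_t^{1/8},\qquad\mathcal G_t\cap\{\tau_t\ge1/\mu_t\}\subseteq\{\tau_{t+1}>2/\mu_{t+1}\}. \tag{3.8}$$

To start this recursion, we assume from now on that $\rho$ is fixed and

$$0\le1-\rho\le\mu_1^{2/3}/10. \tag{3.9}$$

We use the standard fact that $\|A\|_{\rm op},\|B\|_{\rm op}\le3$ w.h.p., and the bound $\|X\|_{\rm op}\le1$ on $P_n$.

**Lemma 3.4.** *Under (3.9), $\tau_2>2/\mu_2$ w.h.p.*

**Proof.** Put $\mu=\mu_1$, $\eta=\mu^{1/3}$ and $\bar q=4\exp\sqrt{\ell_1}$. Let $d=Ae$, $d'=Be$ and $c_{ij}=(d_i-d'_j)^2/2$. Then $y_1=dd'^T$ differs from $-c$ by an additive matrix.

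In law, the pairs $(d_i,d_i')$ are independent standard Gaussian pairs of correlation $\rho$, shifted by one common Gaussian pair of variance $1/n$. The law of large numbers shows that w.h.p.

$$\langle\operatorname{diag}c\rangle\le\eta^2/8,\qquad\langle c\rangle\le3/2,\qquad|d|_{\bar q},|d'|_{\bar q}\le C\sqrt{\bar q}.$$

The $N(0,2)$ density is below $0.3$, so w.h.p. at most $\eta n^2$ pairs $(i,j)$ satisfy $|d_i-d'_j|\le\eta$. Condition on $d,d'$ with all these properties. This fixes $X_1$.

*The first stage.* Put $K=\|X_1\|_F\ge1$ and $D=\langle x_1c\rangle+\mu K^2$. If $K\sqrt\eta\ge1/2$, then $\mu K^2\ge\eta^2/4$. Otherwise, by Cauchy–Schwarz, at least half the mass of $x_1$ lies on pairs with $|d_i-d'_j|>\eta$. In both cases $D\ge\eta^2/4$.

Since $\nu_1=\mu$, we have $g(\theta)\le2\mu\theta$. Inequality (2.9) gives $2\mu\tau_1\ge D-\eta^2/8\ge D/2$. Hence

$$\tau_1\ge\mu^{-1/3}/16,\qquad K\le2\sqrt{\tau_1}\le8\mu^{1/6}\tau_1. \tag{3.10}$$

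Comparing the objective at $X_1$ with its value at the barycenter also gives $K\le2\mu^{-1/2}$.

*The second stage.* Let $M=I-ee^T/n$ and $x^\circ=x_1-ee^T=Mx_1M$. Up to an additive matrix,

$$y_2=dd'^T+(MAM)\,x^\circ\,(MBM).$$

By rotation invariance, $(MAM,MBM)$ is independent of $(d,d')$. So $R_{\mu_2}(\varepsilon_1)$ has the same conditional law as $R_{\mu_2}(\tilde\varepsilon)$, where

$$\tilde\varepsilon=dd'^T+\tilde Ax^\circ\tilde B-\rho\tau_1I$$

and $(\tilde A,\tilde B)$ is an independent copy of $(A,B)$.

The entry $(\tilde Ax^\circ\tilde B)_{ij}$ is a Gaussian polynomial of degree two. Its variance is at most $CK^2$, and its mean is $\rho(\tau_1-1)\delta_{ij}+\rho x^\circ_{ji}/n$. By hypercontractivity and Markov's inequality,

$$|\operatorname{diag}\tilde\varepsilon|_1+|\tilde\varepsilon|_{\bar q}\le C\bar qK$$

with probability at least $3/4$. We have $2+2\ell_2\le\bar q$, and $C\bar qK\mu_2\le1$ because $\ell_2\ge\ell_1^2$. Thus (2.13) shows that, with probability at least $1/2$, both operator norms are at most $3$ and $R_{\mu_2}(\tilde\varepsilon)\le C\bar qK$.

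By Gaussian isoperimetry, $(\tilde A,\tilde B)$ is w.h.p. within Frobenius distance one of this event. On pairs with operator norms at most $3$, the function $\operatorname{trace}(W^T\tilde Ax^\circ\tilde B)/n$ is $CK$-Lipschitz, uniformly in $W\in P_n$. The same then holds for $R_{\mu_2}(\tilde\varepsilon)$. By (3.10), w.h.p.

$$R_{\mu_2}(\varepsilon_1)\le C\bar qK\le C\bar q\mu^{1/6}\tau_1\le\tau_1/20.$$

Lemma 2.5 completes the proof. □

Lemma 3.4 and (3.8) already give $\tau_T>2/\mu_T$ except with a small constant probability. The next lemma is needed to make that probability tend to zero. Note that (2.2) forces $T\to\infty$, and that for fixed $t$ it bounds $\mu_t$ from below independently of $n$.

**Lemma 3.5.** *Under (3.9), for every fixed $t\ge2$, we have $\tau_t>1/\mu_t$ w.h.p.*

**Proof.** Suppose not. Then along a subsequence, the event

$$\mathcal E=\{\tau_t\le1/\mu_t,\ \|A\|_{\rm op}\le3,\ \|B\|_{\rm op}\le3\}$$

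has probability at least some $\delta>0$.

Each subproblem has a Lipschitz solution map. So, on data with operator norms at most $4$, the matrix $X_t$ is Lipschitz in $(A,B)$ for the Frobenius norm, with a constant independent of $n$. The map $\xi\mapsto(A,B)$ is $C/\sqrt n$-Lipschitz, and the trace is $\sqrt n$-Lipschitz. Hence $\tau_t$ is $L$-Lipschitz in $\xi$ on this set, with $L\ge2$ independent of $n$. Define

$$\chi(\xi)=(1-L\operatorname{dist}(\xi,\mathcal E))_+,\qquad d\mathbb Q=\frac{\chi}{\mathbb E\chi}\,d\mathbb P.$$

Then $\tau_t\le1/\mu_t+1\le2/\mu_t$ holds $\mathbb Q$-almost surely.

The function $\chi$ is $L$-Lipschitz and invariant under simultaneous relabeling of $A$ and $B$. Each coordinate of $\xi$ belongs to at most two rows. With $\chi_i=\mathbb E_i\chi$, symmetry and the Gaussian Poincaré inequality give

$$\mathbb E(\chi-\chi_i)^2\le2L^2/n.$$

Consider the derivation of $\mathbb P(\mathcal G_{t'}^c)\le\mu_{t'}^{1/8}$ for $2\le t'<t$. Apart from (3.1), it uses only pointwise estimates and the inequalities of Hölder, Minkowski and Markov, which hold under any probability measure. It uses (3.1) only for $p$ bounded independently of $n$. In each use, every fixed $\mathbb P$-moment of $W$ and $V$ is bounded uniformly in $n$ and in the indices, as shown above. So (3.2) gives, uniformly over these uses,

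$$\begin{aligned}\mathbb E[\chi|W|^p]&=\mathbb E[\chi_i|W|^p]+O(n^{-1/2})\\&\le(Cp^2)^p\,\mathbb E[\chi_iV^p]+O(n^{-1/2})\\&=(Cp^2)^p\,\mathbb E[\chi V^p]+O(n^{-1/2}).\end{aligned}$$

Since $\mathbb E\chi\ge\delta$, all these instances of (3.1) hold under $\mathbb Q$ for large $n$, with the same constant. Therefore $\mathbb Q(\mathcal G_{t'}^c)\le\mu_{t'}^{1/8}$ for $2\le t'<t$.

The density of $\mathbb Q$ is at most $1/\delta$, so Lemma 3.4 also holds under $\mathbb Q$. The inclusion in (3.8) now gives

$$\mathbb Q(\tau_t>2/\mu_t)\ge1-o(1)-\sum_{2\le t'<t}\mu_{t'}^{1/8}>0,$$

a contradiction. □

**Theorem 3.2.** *There is an absolute constant $\mu_*>0$ with the following property. Fix $\mu_1\in(0,\mu_*]$ and $\rho\in[1-\mu_1^{2/3}/10,\,1]$. Let $A,B$ follow (1.2), and run Algorithm 2.1 with any deterministic admissible schedule starting at $\mu_1$. Then, with probability tending to one, the algorithm returns $X^\natural$, and $X^\natural$ is the unique globally optimal solution of QAP (1.1). The schedule (2.3) uses $O(\log^*n)$ stages.*

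**Proof.** For each fixed $t\ge2$, Lemma 3.5 and (3.8) give

$$\limsup_{n\to\infty}\mathbb P(\tau_T<1/\mu_T)\le\sum_{t'\ge t}\exp\big(-\ell_1^{2^{t'-1}}/8\big).$$

Letting $t\to\infty$, we find that $\tau_T\ge1/\mu_T$ w.h.p.

By (2.2), we may take $p=\ln n$ in (3.7) at stage $T$. Markov's inequality and a union bound show that, with probability at least $1-1/n$,

$$\max_{i,j}|(\varepsilon_T)_{ij}|\le\exp(3)\,\mu_T^{-5/8}.$$

Since $\mu_T\to0$, w.h.p. every diagonal entry of $y_{T+1}=\rho\tau_TI+\varepsilon_T$ exceeds every off-diagonal entry by at least one. Step 3 then returns $I$.

The optimality of the planted permutation is known at much higher noise [7,17]. We include the short argument needed here. Let $X\in\Pi_n$ move $m\ge2$ indices, and put $\Delta=A-X^TAX$. Then

$$f(X)-f(I)=\tfrac\rho2\|\Delta\|_F^2+\sigma\operatorname{trace}(\Delta Z).$$

Since $\rho\ge\sigma$, this is nonpositive with probability at most $\mathbb E\exp(-n\|\Delta\|_F^2/16)$. The permutation moves at least $m(n-2)/2$ unordered pairs of distinct indices. From their cycles we can choose $k\ge m(n-2)/6$ disjoint couples, each formed by a pair and its image. Thus $n\|\Delta\|_F^2$ is at least four times a chi-squared variable with $k$ degrees of freedom, and the probability is at most $(3/2)^{-m(n-2)/12}$. At most $n^m$ permutations move $m$ indices, so the sum over all $X\ne I$ tends to zero. □

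**Remark 3.1.** Exact solutions in Step 2 are not needed. Suppose that each subproblem is solved to Frobenius distance $n^{-3}$. When both operator norms are at most $3$, stage $t$ multiplies earlier errors by at most $9/\mu_t$, and (2.2) gives $\prod_t(9/\mu_t)\le n^{1+o(1)}$. The entries of $y_{T+1}$ therefore change by $o(1)$, and the output is the same w.h.p. In particular, the algorithm can be run in polynomial time.

## 4. Conclusions and further discussion

We have shown that a deterministic continuation method, started at the barycenter and driven by the exact gradient, finds the global optimum of the planted Gaussian QAP at a small constant noise level. The proof identifies the role of the smoothing parameter. After the first stage, a stage with parameter $\mu$ raises the weight on the hidden permutation to at least $1/\mu$, while the error in the next gradient is only about $\mu^{-1/2}$. This gap permits a nearly exponentially smaller parameter at the next stage.

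The result has three restrictions. First, the admissible noise level is small, and we have not computed it. Second, the data are Gaussian. Third, Algorithm 2.1 differs from the algorithm of [18] in its inner step and its schedule. The barrier weight tends to zero along the run, but the proof needs it to be positive, because it differentiates the solution of (2.1). We do not treat $\nu=0$, truncated Frank–Wolfe inner iterations, or the halving schedule of [18].
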